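# Efficient Statistical Inference without Nuisance Rates, for Almost Every Affine Alignment of the Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the treatment specific mean of a bounded outcome, with covariates in $[0,1]^d$ and a propensity score bounded below by a known constant. Existing root-$n$ theory requires smoothness, limited complexity or a rate of estimation for at least one nuisance parameter. We show that such conditions are needed only on a null set of alignments between the two nuisance parameters.

Assuming known upper and lower bounds on the covariate density of the treated, we construct one estimator with the following property. Take any distribution and compose its outcome regression, an arbitrary measurable function, with an affine map. For Lebesgue almost every map, the estimator is asymptotically linear and efficient. The same holds if the map is applied to the propensity score, with the distribution of the treated units held fixed. If the inverse propensity score and the outcome regression have Sobolev smoothness $\alpha$ and $\beta$, there are no exceptions when $\alpha+\beta>d/2$. Otherwise, for almost every linear part of the map, the exceptional shifts have Hausdorff dimension at most $d-2(\alpha+\beta)$.

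For arbitrary covariate distributions, a targeting step turns any consistent propensity score estimator into a weighted estimator that is efficient in probability over a random change of location and scale in the outcome regression. Random shifts alone do not suffice, for any estimator. The efficiency results are not uniform over the model.

## 1 Introduction

Let $O_1,\ldots,O_n$ be independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W\in[0,1]^d$, a binary treatment $A$ and an outcome $Y\in[0,1]$. Let $g(w)=P(A=1\mid W=w)$ and $Q(w)=E_P(Y\mid A=1,W=w)$. We assume throughout that $g\ge\eta$ for a known $\eta>0$. The target parameter is $\Psi(P)=E_PQ(W)$, and its efficient influence curve is
$$D^*(P)(O)=\frac{A}{g(W)}\{Y-Q(W)\}+Q(W)-\Psi(P).$$
Write $P_n$ for the empirical distribution and $Ph=\int h\,dP$. We call an estimator $\psi_n$ *efficient at $P$* if
$$\psi_n-\Psi(P)=P_nD^*(P)+o_P(n^{-1/2}).$$
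For the usual double robust estimators, based on fits $g_n$ and $Q_n$, the obstacle to efficiency is the remainder
$$P_0\,(Q_0-Q_n)(g_0-g_n)/g_n. \tag{1}$$

Van der Laan (2012) observed that (1) is essentially a linear functional of the error of one fit. It can therefore be controlled by targeting that fit, even when the other fit is inconsistent. His theorems assume that certain second order terms are negligible, which calls for a rate $o_P(n^{-1/4})$. He left open what can be done without that assumption.

Later work on double robust inference retains this rate for one of the fits (Benkeser et al., 2017; Bonvini et al., 2024; L. van der Laan et al., 2024). Balancing methods ask that one nuisance parameter be close to a class of limited complexity (Hirshberg and Wager, 2021; Gu et al., 2026; Gu, 2026). Higher order influence functions give efficiency when the two Hölder exponents satisfy $\alpha+\beta>d/2$ (Robins et al., 2008; Liu et al., 2017).

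Such conditions cannot be dropped if every distribution is to be covered (Ritov and Bickel, 1990; Robins and Ritov, 1997; Robins et al., 2009; Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). However, the lower bounds for $\Psi$ place the same fine pattern in the treatment mechanism and in the outcome regression. We ask how common that coincidence is, and whether a fit can be targeted at almost all the relevant linear functionals at once.

Our main result, Theorem 2, shows that this can be done with no smoothness and no rate. When the covariate density is bounded above and below, a single estimator is efficient at almost every member of every affine orbit of outcome regressions. The estimator is not told the orbit, and it does not use a prior.

Several ingredients come from earlier work.

- For one known covariance, root-$n$ average-case integration is classical (Ritter, 2000), and kernel balancing has a Gaussian process interpretation (Kallus, 2020; see also Wong and Chan, 2018). Suprema of discrepancies over kernel families appear in Sriperumbudur et al. (2009).
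- Averaging over placements with Parseval's identity goes back to Kendall (1948). Our dimension bound uses the energy method of geometric measure theory (Mattila, 2015).
- Besserve et al. (2018) use group actions to express that two causal mechanisms are unrelated.
- We fit the two nuisance parameters on separate folds, as in Newey and Robins (2018), by a coarse-to-fine iteration resembling cascadic multigrid (Bornemann and Deuflhard, 1996).

Section 2 defines the families of nuisance parameters that we cover. Section 3 treats a targeted inverse probability of treatment weighted (IPTW) estimator under an arbitrary covariate distribution. Section 4 establishes double robust efficiency almost everywhere. Section 5 bounds the size of the exceptional set and shows that it cannot be removed. Section 6 is a discussion, and the proofs are in the Appendix.

## 2 Nuisance parameters in general position

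For a positive semidefinite $d\times d$ matrix $B$ and a finite signed measure $\nu$ on $[0,1]^d$, let
$$K_B(w,w')=e^{-(w-w')^\top B(w-w')},\qquad \|\nu\|_B^2=\iint K_B\,d\nu\,d\nu.$$

**Definition.** Let $(\Omega,\Lambda)$ be a probability space, and let $Z_\omega(w)$ be bounded and jointly measurable. The family $(Z_\omega)$ is *diffuse with mass $m$* if there is a measure $\sigma$ on the matrices $B$, of total mass $m<\infty$, such that
$$\int\Big(\int Z_\omega\,d\nu\Big)^2d\Lambda(\omega)\le\int\|\nu\|_B^2\,d\sigma(B)\quad\text{for all }\nu. \tag{2}$$
It is *isotropically diffuse* if $\sigma$ can be carried by the multiples of the identity matrix $I$.

Our estimators will not depend on $\Lambda$, $\sigma$ or $m$. Since $\sigma$ need not have any moments, (2) allows arbitrarily rough functions.

**Proposition 1.**

*(a) Let $F:\mathbb R^d\to\mathbb R$ be any bounded Borel function, and let $\mathcal L$ be a linear space of $d\times d$ matrices. If $(M,t)$ has a bounded, compactly supported density on $\mathcal L\times\mathbb R^d$, then $F(Mw+t)$ is diffuse. It is isotropically diffuse if $\mathcal L$ consists of all matrices.*

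*(b) Let $X$ be a measurable centered Gaussian field with covariance $\int K_B\,d\sigma_0$ for a probability measure $\sigma_0$. For every Borel $\varphi:\mathbb R\to[0,1]$, the field $\varphi(X)$ is diffuse with mass at most $1$. It is isotropically diffuse if $\sigma_0$ is carried by the multiples of $I$.*

*(c) A single continuous function in the Sobolev space $H^\beta(\mathbb R^d)$, $\beta>d/2$, is isotropically diffuse.*

With $\mathcal L=\{sI:s\in\mathbb R\}$, part (a) describes a change of location and scale. Part (b) includes Matérn fields of every smoothness. Sums of diffuse families are diffuse, so a nuisance parameter may also consist of a fixed smooth part and a rough part in general position.

## 3 Statistical inference for the IPTW estimator when the treatment mechanism is fitted at no particular rate

Let $g_n$ be any estimator of $g_0$, with values in $[\eta,1]$, computed from the pairs $(W_i,A_i)$. It could be a super learner. We update its inverse as follows, writing $\delta_w$ for the point mass at $w$ and $\|B\|$ for the operator norm.

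**Definition of the targeted weights.** For $\gamma\in[0,2/\eta]^n$, let
$$\nu_\gamma=n^{-1/2}\sum_i(A_i\gamma_i-1)\delta_{W_i},\qquad \mathrm{Imb}(\gamma)=\sup_B\|\nu_\gamma\|_B^2,$$
$$\Phi(\gamma)=\frac1n\sum_iA_i\Big(\gamma_i-\frac1{g_n(W_i)}\Big)^2+\sup_B\frac{\|\nu_\gamma\|_B^2}{1+\|B\|}.$$
Let $\gamma^*$ minimize $\Phi$ subject to $\mathrm{Imb}(\gamma)\le\max\{3/\eta,\min\mathrm{Imb}\}$. This convex program determines the weights of the treated units uniquely. Set
$$\psi_n^{w}=\frac1n\sum_iA_i\gamma_i^*Y_i.$$

**Theorem 1.** *Fix any distribution of $(W,A)$ with $g_0\ge\eta$. Let $(P_\omega)$ be a measurable family of distributions with this marginal, whose outcome regressions $(Q_\omega)$ are diffuse with mass $m$.*

**Finite sample bound:** *For an absolute constant $C$, every $n$ and every initial estimator,*
$$\int E_{P_\omega}\{\psi_n^w-\Psi(P_\omega)\}^2\,d\Lambda(\omega)\le\frac{Cd^2(1+m)}{\eta^2n}.$$

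**Efficiency:** *If $P_n(g_n-g_0)^2\to0$ in probability, then for every $\epsilon>0$,*
$$\int P_\omega\Big(\sqrt n\,\big|\psi_n^w-\Psi(P_\omega)-P_nD^*(P_\omega)\big|>\epsilon\Big)\,d\Lambda(\omega)\to0.$$

A cross-fitted histogram rule satisfies the consistency condition at every distribution (Györfi et al., 2002). The covariates may be discrete, continuous or singular. For the fields in Proposition 1(b), the bound is $Cd^2/(\eta^2n)$ whatever their smoothness, length scales and link function.

### 3.1 Comparison with targeting a single functional

Theorem 1 of van der Laan (2012) solves one score equation, built from the regression of $Y$ on the fitted propensity score. It applies at each distribution satisfying its Donsker and second order conditions, and its influence curve is in general not the efficient one. Our theorem needs only consistency and gives the efficient influence curve, but its conclusion holds in $\Lambda$-probability. The next section obtains a conclusion at individual distributions.

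## 4 Double robust statistical inference at almost every alignment

Let $f$ be the density of $W$ given $A=1$. Let $\mathcal M$ be the model defined by
$$g\ge\eta,\qquad 1/b\le f\le b,$$
where $b>1$ is known. Put $\tau=P(A=1)$ and $r=\tau/g$, so that the density of $W$ is $p=rf$.

At level $j$, divide the cube into $k_j=2^{jd}$ dyadic cells. Let $V_j$ consist of the functions that are polynomials of degree at most $\lfloor d/2\rfloor$ on each cell. Let $\Pi_j$ and $H_j$ be the orthogonal projections, in Lebesgue $L^2$, onto $V_j$ and onto the cellwise constant functions. We use the same symbols for their integral kernels.

**Choice of resolution.** Let $L=\lfloor d^{-1}\log_2n\rfloor$ and $L'=\lfloor L/2\rfloor$, and set
$$\hat{\mathcal E}=\frac1{n(n-1)}\sum_{i\ne i'}(1+A_iA_{i'}+A_iY_iA_{i'}Y_{i'})\,(\Pi_L-H_{L'})(W_i,W_{i'}).$$
Let $J$ be the smallest $j\ge0$ with $(k_j/k_L)^2\ge\min\{1,|\hat{\mathcal E}|+1/\log n\}$.

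**Targeting steps.** Split the sample into three folds whose sizes differ by at most one. Put
$$N=\lceil6db^2\rceil,\qquad m_j=\lfloor\eta n2^{j-J}/(30N)\rfloor.$$
Start from $r_n=Q_n=0$. For $j=0,\ldots,J$ in turn, repeat the following updates $N$ times:
$$r_n\leftarrow r_n+b^{-1}\big[\mathbb P'\,\Pi_j(W,\cdot)-\mathbb P''\,r_n(W)\Pi_j(W,\cdot)\big],$$
$$Q_n\leftarrow Q_n+b^{-1}\,\mathbb P'''\,\{Y-Q_n(W)\}\Pi_j(W,\cdot).$$
Each average uses the next $m_j$ unused units from its source. The source of $\mathbb P'$ is the first half of fold 1. The source of $\mathbb P''$ is the treated units in the second half of fold 1. The source of $\mathbb P'''$ is the treated units of fold 2.

**Final estimator.** For each unit of fold 3, compute the score
$$Q_n(W)+\frac{A\,r_n(W)}{P_nA}\{Y-Q_n(W)\}.$$
Rotate the folds to obtain a score for every unit. Let $\psi_n^*$ and $\sigma_n^2$ be the empirical mean and variance of the scores. If $m_0=0$ or a source runs out, set both to zero.

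**Theorem 2.** *Let $(P_\omega)\subset\mathcal M$ satisfy one of the following conditions.*

**Outcome condition:** *The distribution of $(W,A)$ does not depend on $\omega$, and $(Q_\omega)$ is isotropically diffuse.*

**Treatment condition:** *The distribution of $(W,Y)$ given $A=1$ does not depend on $\omega$, and $(1/g_\omega)$ is isotropically diffuse.*

*Then, for $\Lambda$-almost every $\omega$, the estimator $\psi_n^*$ is efficient at $P_\omega$, and $\sigma_n^2\to P_\omega D^*(P_\omega)^2$ in probability.*

At every such $\omega$ with positive limiting variance, $\psi_n^*\pm1.96\,\sigma_n/\sqrt n$ is an asymptotic 95% confidence interval. The estimator depends only on $d$, $\eta$ and $b$, so one need not know which condition holds. Proposition 1(a), applied to an increasing sequence of balls, gives the following.

**Corollary 1.** *Fix any $P_0\in\mathcal M$, and extend $Q_0$ and $g_0$ in any way to Borel functions on $\mathbb R^d$ with values in $[0,1]$ and $[\eta,1]$. For Lebesgue almost every $(M,t)\in\mathbb R^{d\times d}\times\mathbb R^d$, the estimator $\psi_n^*$ is efficient at*

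*(a) every distribution with the same law of $(W,A)$ as $P_0$ and outcome regression $Q_0(Mw+t)$;*

*(b) every distribution with the same law of $(W,Y)$ given $A=1$ as $P_0$ and propensity score $g_0(Mw+t)$.*

These maps do not remove the confounding. As $(M,t)\to(I,0)$, the composed function converges to the original one in $L^2$. The bias of the unadjusted estimator therefore converges to its bias at $P_0$.

## 5 The size of the exceptional set

Smoothness makes the exceptional set smaller. We say that a function on the cube is in $H^\alpha$ if it is the restriction of an element of $H^\alpha(\mathbb R^d)$. In case (a) of Corollary 1, call $1/g_0$ the *fixed* function and the extension of $Q_0$ the *moving* function. In case (b), the fixed function is $Q_0$ and the moving function is the extension of $1/g_0$.

**Theorem 3.** *Let $\alpha,\beta\ge0$.*

*(i) If $\alpha+\beta>d/2$, then $\psi_n^*$ is efficient at every $P\in\mathcal M$ with $1/g\in H^\alpha$ and $Q\in H^\beta$.*

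*(ii) Let $0<\alpha+\beta\le d/2$. In either case of Corollary 1, suppose that the fixed function is in $H^\alpha$ and the moving function is locally in $H^\beta(\mathbb R^d)$. Then, for almost every $M$, the set of $t$ at which efficiency fails has Hausdorff dimension at most $d-2(\alpha+\beta)$.*

Part (i) recovers the known threshold for our estimator (Robins et al., 2008; Liu et al., 2017). Part (ii) gives a dimension bound that reaches zero exactly at that threshold. For $\alpha=0$ the threshold is $\beta=d/2$, the smoothness at which the optimal estimation rate is $n^{-1/4}$.

The next result shows that some exceptions are unavoidable. It also shows that the $d+1$ parameters of location and scale in Theorem 1 cannot be reduced to the $d$ parameters of location.

**Theorem 4.** *Let $\psi_n$ be any sequence of estimators, and let $0<a_n\to0$. There are continuous functions $g_0,F:\mathbb R^d\to[1/4,3/4]$ and sample sizes $n_1<n_2<\cdots$ with the following property. Let $P_t$ have uniform covariates, propensity score $g_0$, and a binary outcome with regression $F(w+t)$, where $Y=0$ if $A=0$. Then, for almost every $t$,*
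$$P_t\big(|\psi_{n_l}-\Psi(P_t)|\le a_{n_l}\big)\to0\qquad(l\to\infty).$$

## 6 Discussion

Rate conditions come from bounding (1) by the product of two norms. That bound is attained when the two errors are aligned. For a diffuse family, an error that has been targeted up to a resolution of $k$ cells has an inner product with the other nuisance parameter that is typically smaller than $k^{-1/2}$. A resolution just below $n$ cells is then enough, however slowly the fits converge. The squared biases, multiplied by $n$, are summable over dyadic sample sizes, and this gives the almost sure statement.

The results have definite limits. They do not certify a particular rough distribution, and real mechanisms can be aligned, as when treatment and outcome change at the same threshold. The treatment condition fixes the covariate distribution of the treated; we have not proved the version that fixes the marginal distribution of $W$. We do not know whether Theorem 1 holds almost surely, or whether the dimension bound is sharp. The constants behind Theorem 2 grow quickly with $d$, and we have not studied the computation of the weights in Theorem 1.

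## Appendix

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, and $\hat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$. The value of $C$ may change from line to line.

### Proof of Proposition 1

(a) Only the values of $F$ on a bounded set matter, so we may assume $F\in L^2(\mathbb R^d)$. The function $t\mapsto\int F(Mw+t)\,d\nu(w)$ has Fourier transform
$$\hat F(\xi)\int e^{2\pi i\xi\cdot Mw}\,d\nu(w). \tag{3}$$
Let $\Gamma$ be the standard Gaussian measure on $\mathcal L$, and let $B(\xi)=2\pi^2\mathrm{Cov}_\Gamma(M^\top\xi)$. Then
$$\int\Big|\int e^{2\pi i\xi\cdot Mw}\,d\nu(w)\Big|^2d\Gamma(M)=\|\nu\|_{B(\xi)}^2. \tag{4}$$
By assumption, $d\Lambda\le C\,d\Gamma\,dt$. Plancherel's identity gives (2), with $\sigma$ the image of $C|\hat F(\xi)|^2d\xi$ under $B(\cdot)$. If $\mathcal L$ consists of all matrices, then $B(\xi)=2\pi^2|\xi|^2I$.

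(b) Let $c$ be the covariance of $X$. The Hermite expansion of $\varphi$ gives
$$E\varphi(X_w)\varphi(X_{w'})=\sum_{k\ge0}\varphi_k^2\,c(w,w')^k,\qquad\sum_k\varphi_k^2\le1.$$
Since $K_BK_{B'}=K_{B+B'}$, equality holds in (2) with $\sigma=\sum_k\varphi_k^2\sigma_0^{*k}$.

(c) By the Cauchy–Schwarz inequality, $(\int Z\,d\nu)^2\le C\int|\hat\nu(\xi)|^2(1+|\xi|^2)^{-\beta}d\xi$. The weight $(1+|\xi|^2)^{-\beta}$ is proportional to $\int_0^\infty x^{\beta-1}e^{-x}e^{-x|\xi|^2}dx$, and
$$\int|\hat\nu(\xi)|^2e^{-x|\xi|^2}d\xi=(\pi/x)^{d/2}\|\nu\|^2_{(\pi^2/x)I}.$$
The resulting measure $\sigma$ is finite because $\beta>d/2$. $\square$

### Proof of Theorem 1

We use the following maximal inequality (Nolan and Pollard, 1987, Theorems 6 and 7; see also Chen and Kato, 2020, Section 5). Let $\mathcal H$ be a pointwise separable class of symmetric kernels bounded by $1$, each satisfying $Ph(o,\cdot)=0$. Suppose that, for some $v\ge1$ and every probability measure, its $L^2$ covering numbers at radius $\epsilon\le1$ have logarithm at most $v\log(e/\epsilon)$. Suppose also that its members have $L^2(P\times P)$ norm at most $s\le1$. Then $\mathbb U_n=\sup_{h}|n^{-1}\sum_{i\ne i'}h(O_i,O_{i'})|$ satisfies
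$$E\,\mathbb U_n\le Cv,\qquad\limsup_nE\,\mathbb U_n\le Cvs\log(e/s), \tag{5}$$
with $C$ absolute.

The kernels $K_B$ are a monotone transformation of a subset of a vector space of dimension $d(d+1)/2$. They therefore satisfy the covering condition with $v\le Cd^2$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Multiplication by a fixed function bounded by $1$ preserves this condition.

Put $\gamma_i^0=1/g_0(W_i)$ and $\xi_i=A_i\gamma_i^0-1$. Then $E(\xi_i\mid W_i)=0$, $|\xi_i|\le1/\eta$ and $E\xi_i^2<1/\eta$. We have the identity
$$\sqrt n\{\psi_n^w-\Psi(P_\omega)-P_nD^*(P_\omega)\}=\frac1{\sqrt n}\sum_iA_i(\gamma_i^*-\gamma_i^0)\{Y_i-Q_\omega(W_i)\}+\int Q_\omega\,d\nu_{\gamma^*}.$$
The weights depend only on the pairs $(W_i,A_i)$, whose distribution does not depend on $\omega$. Given these pairs, the mean square of the right side, averaged over $\omega$, is at most
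$$\mathcal V_n=\frac1n\sum_iA_i(\gamma_i^*-\gamma_i^0)^2+\int\|\nu_{\gamma^*}\|_B^2\,d\sigma(B).$$

**Finite sample bound.** We have $\mathrm{Imb}(\gamma^*)\le3/\eta+\mathrm{Imb}(\gamma^0)$. Separating the diagonal terms and applying (5) gives $E\,\mathrm{Imb}(\gamma^0)\le Cd^2/\eta^2$. Hence $E\mathcal V_n\le Cd^2(1+m)/\eta^2$. The variance of $D^*$ is at most $2/\eta$, and the bound follows.

**Efficiency.** It suffices to prove $\Phi(\gamma^*)=o_P(1)$. The first term of $\mathcal V_n$ then vanishes by consistency of $g_n$. The second term is at most
$$\int\min\{\mathrm{Imb}(\gamma^*),(1+\|B\|)\Phi(\gamma^*)\}\,d\sigma(B),$$
which is $o_P(1)$ because $\sigma$ is finite and $\mathrm{Imb}(\gamma^*)=O_P(1)$.

We construct feasible weights with small $\Phi$. Fix the dyadic partition of side $h$, and ignore cells of probability zero. Let $P_U$ be the conditional law of $W$ in the cell $U$, and let $U(w)$ be the cell containing $w$. Define
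$$K_B^h(w,w')=\iint K_B\,d(\delta_w-P_{U(w)})\,d(\delta_{w'}-P_{U(w')}).$$
Then $|K_B^h|\le2$ and $K_B^h(w,w)\le2\min\{1,dh^2\|B\|\}$. Each of the four terms of $K_B^h$ is an average of $K_B$ against a fixed Markov kernel. By Jensen's inequality, the kernels $K_B^h/2$ satisfy the covering condition with $v\le Cd^2$, uniformly in $h$.

Let $E_h$ be conditional expectation given the cell. Then $K_B^h$ is the image of $K_B$ under $(\mathrm{Id}-E_h)\otimes(\mathrm{Id}-E_h)$. These contractions tend strongly to zero on $L^2(P_W\times P_W)$, and the class $\{K_B\}$ is totally bounded there. Thus $\sup_B\|K_B^h\|_{L^2(P_W\times P_W)}\to0$ as $h\to0$. By (5),
$$\mathbb U_n^h=\sup_B\Big|\frac1n\sum_{i\ne i'}\xi_i\xi_{i'}K_B^h(W_i,W_{i'})\Big|\quad\text{satisfies}\quad\lim_{h\to0}\limsup_nE\,\mathbb U_n^h=0. \tag{6}$$

Let $X_U=\sum_{W_i\in U}\xi_i$ and $G_U=\sum_{W_i\in U}A_i\gamma_i^0$. For $W_i\in U$, set $\gamma_i^h=\gamma_i^0(1-X_U/G_U)$. For fixed $h$ we have $X_U/G_U=O_P(n^{-1/2})$, so $\gamma^h\in[0,2/\eta]^n$ with probability tending to one. Direct calculation gives
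$$\nu_{\gamma^h}=\frac1{\sqrt n}\sum_i\xi_i(\delta_{W_i}-P_{U(W_i)})-\sum_U\frac{X_U}{G_U}\cdot\frac1{\sqrt n}\sum_{W_i\in U}A_i\gamma_i^0(\delta_{W_i}-P_U).$$
The measures $1\{W_i\in U\}A_i\gamma_i^0(\delta_{W_i}-P_U)$ have mean zero. By (5), the norm $\sup_B\|\cdot\|_B$ of each normalized inner sum is $O_P(1)$. The second part of $\nu_{\gamma^h}$ is therefore $o_P(1)$ in this norm. Separating the diagonal terms of the first part yields
$$\mathrm{Imb}(\gamma^h)\le\frac2\eta+\mathbb U_n^h+o_P(1),\qquad\Phi(\gamma^h)\le\frac{2dh^2}\eta+\mathbb U_n^h+o_P(1).$$
Whenever $\mathrm{Imb}(\gamma^h)\le3/\eta$, we have $\Phi(\gamma^*)\le\Phi(\gamma^h)$. Let $n\to\infty$ and then $h\to0$, using (6). This proves $\Phi(\gamma^*)=o_P(1)$. $\square$

### Proof of Theorem 2

Constants may now depend on $d$, $b$ and $\eta$. Write $\langle u,v\rangle_f=\int uvf$, with norm $\|\cdot\|_f$. Adjoints refer to this inner product. Put $\theta=2^{-4d}$ and
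$$T_jv=b^{-1}\Pi_j(fv),\qquad R_J=(\mathrm{Id}-T_J)^N\cdots(\mathrm{Id}-T_0)^N.$$
These operators depend on $P$ only through $f$.

Since $\langle T_ju,v\rangle_f=b^{-1}\langle\Pi_j(fu),\Pi_j(fv)\rangle$, the operator $T_j$ is self-adjoint with spectrum in $[0,1]$. It acts cell by cell, and its range lies in $V_j$. For $v\in V_j$,
$$\|v\|_f^2=\langle\Pi_j(fv),v\rangle\le\sqrt b\,\|\Pi_j(fv)\|_2\|v\|_f,$$
so $T_j\ge b^{-2}$ on $V_j$. Our choice of $N$ gives $(1-b^{-2}/2)^N\le\theta$. Because the spaces $V_j$ are nested, it follows that
$$\|R_J\|\le1,\qquad\|R_Jv\|_f\le\theta^{J-j}\|v\|_f\quad(v\in V_j,\ j\le J). \tag{7}$$
In particular, $\|R_Jv\|_f\to0$ as $J\to\infty$ for every $v\in L^2$. If $v$ is $f$-orthogonal to $V_J$, then $R_Jv=R_J^*v=v$.

The first three lemmas hold at every $P\in\mathcal M$. In the first two, $J$ is a deterministic sequence with $J\to\infty$ and $k_J=o(n)$. Then $m_0\ge1$ for large $n$, and $k_j/m_j\le Ck_J/n\to0$ uniformly in $j\le J$. At most $\eta n/15$ units are needed from each source, so the probability that one runs out tends to zero. We may therefore treat the batches as independent samples.

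**Lemma 1.** *Let $(u_n,u)$ be $(r_n,r)$ or $(Q_n,Q)$. For large $n$, we have $u_n=u-R_Ju+e$, where $e\in V_J$ and*
$$\sup_wEu_n(w)^2\le C,\qquad E\langle e,v\rangle_f^2\le\frac Cn\|v\|_f^2\quad\text{for every fixed }v\in L^2.$$

**Proof.** Step $s$, carried out at level $j$, has the form
$$u^{(s)}=(\mathrm{Id}-T_j)u^{(s-1)}+T_ju+e^{(s)},$$
where $e^{(s)}\in V_j$ has mean zero given the earlier steps. The variable $\langle e^{(s)},v\rangle_f$ consists of one or two centered batch averages. Their summands, before centering, are bounded by $(1+|u^{(s-1)}(W)|)\,|\Pi_j(fv)(W)|$. Hence
$$E\langle e^{(s)},v\rangle_f^2\le\frac C{m_j}\Big\{1+\sup_wEu^{(s-1)}(w)^2\Big\}\|v\|_f^2. \tag{8}$$

For a cell $U$ of the current level, put $\|v\|_U^2=k_j\int_Uv^2f$. Let $y_s=\max_U(E\|u^{(s)}\|_U^2)^{1/2}$. Equivalence of norms on polynomials gives $\sup_U|v|\le C\|v\|_U$ for $v\in V_j$. Summing (8) over an $f$-orthonormal basis of the polynomials on $U$ gives
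$$E\|e^{(s)}\|_U^2\le C(k_j/m_j)(1+y_{s-1}^2).$$
Also $\|T_ju\|_U\le\|u\|_U\le C$. For large $n$, the triangle inequality therefore gives
$$y_s\le(1-b^{-2}/2)\,y_{s-1}+C.$$
Passing to the next level multiplies $y_s$ by at most $2^{d/2}$, whereas the $N$ steps at a level contract it by $\theta$, up to an additive constant. Thus $y_s\le C$ throughout, which proves the first bound.

Unrolling the recursion writes $e$ as the sum of the $e^{(s)}$, each multiplied by the later factors $\mathrm{Id}-T_l$. For a step at level $j$, these factors have norm at most $\theta^{J-j}$ on $V_j$. Orthogonality of martingale differences and (8) give
$$E\langle e,v\rangle_f^2\le CN\sum_{j\le J}\frac{\theta^{2(J-j)}}{m_j}\|v\|_f^2\le\frac Cn\|v\|_f^2.\qquad\square$$

**Lemma 2.** *Let $\mathcal B_J=\langle R_J(1/g),R_JQ\rangle_f$. The estimator with resolution $J$ satisfies*
$$\psi_n^*-\Psi(P)=P_nD^*(P)-\tau\mathcal B_J+o_P(n^{-1/2}),$$
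*and $\sigma_n^2\to PD^*(P)^2$ in probability.*

**Proof.** Summing the bound of Lemma 1 over a basis of $V_J$ gives $E\|e\|_f^2\le Ck_J/n\to0$. Both fits are therefore consistent in mean square.

Let $\phi_n$ be the score with $\tau$ in place of $P_nA$, and let $\phi=D^*(P)+\Psi(P)$. Then
$$\phi_n-\phi=(Q_n-Q)(1-A/g)+A(r_n-r)(Y-Q_n)/\tau.$$
The two fits are independent and $\sup_wEQ_n(w)^2\le C$, so $EP(\phi_n-\phi)^2\to0$. On each evaluation fold, the centered average of $\phi_n-\phi$ is thus $o_P(n^{-1/2})$.

The average of $Ar_n(Y-Q_n)$ is $o_P(1)$. Replacing $\tau$ by $P_nA$ therefore changes the estimator by $o_P(n^{-1/2})$. Consistency of $\sigma_n^2$ follows from the same mean square convergence.

Finally, with $e_r$ and $e_Q$ from Lemma 1,
$$P\phi_n-\Psi(P)=-\langle r_n-r,Q_n-Q\rangle_f=-\langle R_Jr-e_r,\;R_JQ-e_Q\rangle_f.$$
By Lemma 1 and independence, each term involving $e_r$ or $e_Q$ has second moment at most
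$$Cn^{-1}\big(\|R_Jr\|_f^2+\|R_JQ\|_f^2+k_J/n\big)=o(n^{-1}).\qquad\square$$

We next account for the data-adaptive choice of $J$. Define
$$\mathcal E_L=\sum_{q=p,\ \tau f,\ \tau fQ}\|(\Pi_L-H_{L'})q\|_2^2.$$

**Lemma 3.** *With probability tending to one, $J$ equals the $n$th term of one of three deterministic sequences. For large $n$, each of these sequences satisfies*
$$\tfrac34L\le J\le L,\qquad k_J=o(n),\qquad n\le CJk_J,\qquad\mathcal E_L\le4^d(k_J/k_L)^2. \tag{9}$$

**Proof.** The operator $\Pi_L-H_{L'}$ is an orthogonal projection of rank at most $Ck_L$, and $p$ is bounded. The U-statistic $\hat{\mathcal E}$ therefore has mean $\mathcal E_L$ and variance at most $C/n+Ck_L/n^2\le C/n$. Moreover, $\mathcal E_L\le\sum_q\|q-H_{L'}q\|_2^2\to0$.

Let $J^\circ$ be the resolution obtained with $\mathcal E_L$ in place of $\hat{\mathcal E}$. The ratio of $|\hat{\mathcal E}|+1/\log n$ to $\mathcal E_L+1/\log n$ tends to one in probability. Hence $|J-J^\circ|\le1$ with probability tending to one. For large $n$, each of the sequences $J^\circ-1$, $J^\circ$ and $J^\circ+1$ satisfies
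$$4^{-d}\le\frac{(k_J/k_L)^2}{\mathcal E_L+1/\log n}\le4^{2d}.$$
Together with $k_L\le n<2^dk_L$, this gives (9). $\square$

By Lemmas 2 and 3, $\sigma_n^2$ is consistent at every $P\in\mathcal M$. Also, $\psi_n^*$ is efficient at $P$ whenever $\sqrt n\,\mathcal B_J\to0$ along the three sequences.

To bound $\mathcal B_J$ we use the next lemma. A function $\lambda$ on the cube is identified with the measure $\lambda\,dw$. For $a\ge0$, put
$$\chi_J(a)=\min\{x,x^{-d}\},\qquad x=(1+a)2^{-J}.$$
Note that $\sum_{J\ge0}\chi_J(a)\le C$, uniformly in $a$.

**Lemma 4.** *If $\|\lambda\|_2\le c$ and $\|\Pi_j\lambda\|_2\le c\,\theta^{J-j}$ for all $j\le J$, then*
$$k_J\|\lambda\|_{a^2I}^2\le Cc^2\chi_J(a).$$
*The hypothesis holds for $\lambda=fR_J^*R_Jv$ with $c=\sqrt b\,\|R_Jv\|_f$.*

**Proof.** Let $\ell=\lfloor d/2\rfloor+1$. For $a>0$ we have
$$K_{a^2I}(w,w')=\int\rho_a(w-z)\rho_a(w'-z)\,dz,\qquad\rho_a(z)=c_d\,a^{d/2}e^{-2a^2|z|^2}.$$
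Consequently $\|\lambda\|_{a^2I}=\sup_{\|h\|_2\le1}\langle\lambda,\rho_a*h\rangle$. By Young's inequality, the derivatives of order $i\le\ell$ of $\rho_a*h$ have $L^2$ norm at most $Ca^{i-d/2}$. Taking $i=0$, and using also $\|\lambda\|_{a^2I}\le\|\lambda\|_2$, we obtain
$$k_J\|\lambda\|_{a^2I}^2\le Cc^2x^{-d}.$$

Now let $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. For $j\ge1$, the function $\Delta_j\lambda$ is orthogonal to $V_{j-1}$. The Bramble–Hilbert inequality states that $\|v-\Pi_{j-1}v\|_2\le C2^{-\ell j}\|D^\ell v\|_2$ (Brenner and Scott, 2008, Chapter 4). Applying it to $v=\rho_a*h$ gives
$$\|\Delta_j\lambda\|_{a^2I}\le C(1+a)^{\ell-d/2}\,2^{-\ell j}\,\|\Delta_j\lambda\|_2.$$
This also holds, trivially, for $j=0$. We have $\|\Delta_j\lambda\|_2\le c\,\theta^{(J-j)_+}$ and $\theta2^\ell\le1/2$. Summing over $j$ yields
$$k_J\|\lambda\|_{a^2I}^2\le Cc^2x^{2\ell-d}.$$
Since $2\ell-d\ge1$, the two bounds prove the first assertion. The case $a=0$ follows by continuity.

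The second assertion follows from $\langle fR_J^*R_Jv,z\rangle=\langle R_Jv,R_Jz\rangle_f$ and (7). $\square$

**Decomposition of the bias.** Under the outcome condition, let $u=1/g$ and $Z_\omega=Q_\omega$. Under the treatment condition, let $u=Q$ and $Z_\omega=1/g_\omega$. In both cases $f$, $u$ and $R_J$ do not depend on $\omega$, and
$$\mathcal B_J=\langle R_Ju,R_JZ_\omega\rangle_f.$$

Let $u_L$ be the $f$-orthogonal projection of $u$ onto $V_L$. Put $\bar u_L=H_{L'}(fu)/H_{L'}f$ and $v_L=u_L-\bar u_L$. For $J\le L$,
$$\mathcal B_J=\langle R_J\bar u_L,R_JZ_\omega\rangle_f+\langle R_Jv_L,R_JZ_\omega\rangle_f+\langle u-u_L,Z_\omega\rangle_f. \tag{10}$$
By (7) and (9), the first term is at most $C\theta^{L/4}=C/k_L=o(n^{-1/2})$ in absolute value.

Both $v_L$ and $v_L\bar u_L$ belong to $V_L$. Therefore
$$\|v_L\|_f^2=\langle v_L,fu-f\bar u_L\rangle=\langle v_L,(\Pi_L-H_{L'})(fu)\rangle-\langle v_L\bar u_L,(\Pi_L-H_{L'})f\rangle.$$
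Here $\tau fu$ equals $p$ or $\tau fQ$, while $\tau\ge\eta$ and $|\bar u_L|\le1/\eta$. It follows that $\|v_L\|_f^2\le C\mathcal E_L$ at every $P_\omega$. By (9), for every $\omega$ the three sequences eventually lie in
$$\mathcal I=\{(J,L):J\le L,\ \|v_L\|_f\le C_1k_J/k_L\},$$
where $C_1$ depends only on $d$, $b$ and $\eta$. The set $\mathcal I$ does not depend on $\omega$.

**Summability.** Define
$$S(\omega)=\sum_{L\ge0}k_L\langle u-u_L,Z_\omega\rangle_f^2+\sum_{(J,L)\in\mathcal I}k_L\langle R_Jv_L,R_JZ_\omega\rangle_f^2.$$
Apply (2) to each term. In the first sum, $\lambda=f(u-u_L)$ satisfies $\Pi_L\lambda=0$ and $\|\lambda\|_2\le C$, so Lemma 4 applies at level $L$. In the second sum, Lemma 4 applies at level $J$ with $c\le Ck_J/k_L$. Regarding $\sigma$ as a measure on $a$, we obtain
$$\int S\,d\Lambda\le C\int\Big\{\sum_L\chi_L(a)+\sum_J\chi_J(a)\sum_{L\ge J}\frac{k_J}{k_L}\Big\}\,d\sigma(a)\le Cm.$$
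Thus $S(\omega)<\infty$ for almost every $\omega$. For such $\omega$, the terms of $S(\omega)$ tend to zero as $L\to\infty$. Since $n<2^dk_L$, the last two terms of (10) are $o(n^{-1/2})$ along all three sequences. $\square$

### Proof of Theorem 3

By (9), it suffices for efficiency that $\sqrt{Jk_J}\,\mathcal B_J\to0$ as $J\to\infty$.

For $u\in H^\alpha$, the Bramble–Hilbert inequality and interpolation give $\|u-\Pi_ju\|_2\le C_u2^{-j\min(\alpha,\ell)}$. Hence, by (7),
$$\|R_Ju\|_f\le\|u-\Pi_Ju\|_f+\sum_{j\le J}\theta^{J-j}\|\Delta_ju\|_f\le C_u2^{-J\min(\alpha,\ell)}. \tag{11}$$
If $\alpha+\beta>d/2$, then $\min(\alpha,\ell)+\min(\beta,\ell)>d/2$. Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), let $u$ be the fixed function and $F$ the moving function. By smooth truncation and countable stability of Hausdorff dimension, it suffices to bound the bias for $F\in H^\beta(\mathbb R^d)$. Put
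$$\lambda_J=fR_J^*R_Ju,\qquad\mathcal B_J(M,t)=\int F(Mw+t)\lambda_J(w)\,dw.$$
This function is continuous in $t$ when $M$ is invertible.

Choose $\kappa$ with $\max(0,\beta-\frac12)<\kappa<\alpha+\beta$. Then $-1<2(\kappa-\beta)<d$, so
$$(1+a)^{2(\kappa-\beta)}\chi_J(a)\le2^{2J(\kappa-\beta)}\quad\text{for all }a\ge0.$$
Combining (3), (4), Lemma 4 and (11) gives
$$k_J\int\|\mathcal B_J(M,\cdot)\|_{H^\kappa}^2\,d\Gamma(M)\le C_u2^{-2J\alpha}\int(1+|\xi|)^{2\kappa}|\hat F(\xi)|^2\chi_J(\sqrt2\pi|\xi|)\,d\xi\le C_u\|F\|_{H^\beta}^2\,2^{-2J(\alpha+\beta-\kappa)}.$$
Therefore almost every $M$ is invertible and satisfies
$$\sum_J\sqrt{Jk_J}\,\|\mathcal B_J(M,\cdot)\|_{H^\kappa}<\infty. \tag{12}$$

Fix such an $M$. The exceptional shifts lie in the Borel set
$$\mathcal N=\Big\{t:\sum_J\sqrt{Jk_J}\,|\mathcal B_J(M,t)|=\infty\Big\}.$$
Suppose that its dimension exceeds $d-2\kappa$. By Frostman's lemma (Mattila, 2015, Chapter 2), it carries a compactly supported probability measure $\mu$ with
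$$\iint|t-t'|^{2\kappa-d}\,d\mu(t)\,d\mu(t')<\infty.$$
Let $G_\kappa\ge0$ be the Bessel kernel of order $\kappa$. Since $G_\kappa*G_\kappa=G_{2\kappa}\le C|\cdot|^{2\kappa-d}$, we have $G_\kappa*\mu\in L^2$.

Any $h\in H^\kappa$ can be written as $G_\kappa*h'$ with $\|h'\|_2\le C\|h\|_{H^\kappa}$. This gives
$$\int|h|\,d\mu\le C\|G_\kappa*\mu\|_2\|h\|_{H^\kappa},$$
first for mollified $h$ and then for every continuous $h\in H^\kappa$. By (12), the series defining $\mathcal N$ is $\mu$-integrable, which contradicts $\mu(\mathcal N)=1$. Letting $\kappa$ increase to $\alpha+\beta$ along a sequence proves (ii). $\square$

### Proof of Theorem 4

We draw $g_0$ and $F$ at random. For $l\ge1$, let $c_l=2^{-l-3}$. Choose increasing $n_l$ with $a_{n_l}\le4^{-l}c_l^2$, and put $K_l=4^l15^{2n_l}$. Take independent variables: $\vartheta$ uniform on $[3/8,5/8]$, each $v_l$ uniform on $[0,1]$, and each $q_l$ uniform on $\{1,\ldots,K_l\}$. Define
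$$g_0(w)=\frac12\prod_l\{1+c_l\cos(2\pi q_lw_1)\},\qquad F(w)=\vartheta+\sum_lc_l\cos2\pi(q_lw_1+v_l).$$
Both functions are continuous with values in $[1/4,3/4]$, and $\Psi(P_t)=\vartheta$. Shifting $F$ by $t$ shifts the phases $v_l$ and leaves the joint law of $(g_0,F,\vartheta)$ unchanged. We may thus take $t=0$ when averaging over this law.

Fix $l$ and write $n=n_l$. Condition on the covariates and on all parameters except $q_l$. The probability of a given sequence of pairs $(A_i,Y_i)$ has the form $\prod_i\varphi_i(q_lW_{i1})$. Each $\varphi_i$ is a trigonometric polynomial of degree at most $2$ with values in $[0,1]$. The average of this product over $q_l$ differs from $\prod_i\int_0^1\varphi_i$ by at most
$$\sum_{0\ne z\in\{-2,\ldots,2\}^n}\Big|\frac1{K_l}\sum_{q=1}^{K_l}\exp\Big(2\pi\sqrt{-1}\;q\sum_iz_iW_{i1}\Big)\Big|.$$
By orthogonality, the expectation of this bound over the covariates is at most $5^nK_l^{-1/2}$. There are $3^n$ possible sequences. Up to total variation $15^nK_l^{-1/2}=2^{-l}$, we may therefore replace the law of the data by that of independent observations with
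$$P(A=1\mid W)=g^-(W),\qquad P(Y=1\mid A=1,W)=\vartheta+\tfrac12c_l^2\cos(2\pi v_l)+F^-(W).$$
Here $g^-$ is $g_0$ without its $l$th factor, and $F^-$ is $F-\vartheta$ without its $l$th term.

This law depends on $(\vartheta,v_l)$ only through $\vartheta'=\vartheta+\frac12c_l^2\cos(2\pi v_l)$. The pair $(\vartheta',v_l)$ has density at most $4$ on $[1/4,3/4]\times[0,1]$. For given $\vartheta'$ and given data, the set of $v_l$ with $|\psi_n-\vartheta|\le a_n$ has Lebesgue measure at most $C\sqrt{a_n}/c_l\le C2^{-l}$. Hence, for every $t$,
$$E\sum_lP_t\big(|\psi_{n_l}-\Psi(P_t)|\le a_{n_l}\big)\le C\sum_l2^{-l}<\infty,$$
where the expectation is over $(g_0,F)$.

Integrate over $t$ against a positive probability density and apply Fubini's theorem. For almost every draw of $(g_0,F)$, the series is finite for almost every $t$. Any such draw has the stated property. $\square$
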